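# Quadratic Growth and Sharp Hölder Exponents for Certain Convex Chance-Constrained Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex chance-constrained programs whose distribution is $r$-concave and has a density. We assume a Slater point, a nonempty bounded solution set, a binding chance constraint, and that the density is not constant along any direction inside an optimal safe set. The last condition holds for all nondegenerate normal and $t$ distributions, and for every $r$-concave distribution with full support once the probability level is high enough. We prove that quadratic growth, a hypothesis in earlier stability theorems, then holds automatically. Hence the optimal safe sets are Hölder stable with exponent $1/2$. For linear-quadratic models with random right-hand side, whose optimal right-hand side is interior to the support, we raise the exponent for the solution sets from $1/2$ to $2/3$ in the Kolmogorov distance, provided that the perturbed distributions are also $r$-concave. This holds if the marginal densities have Lipschitz derivatives, and for almost every cost vector without any smoothness. Both exponents are optimal.

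**Key Words.** Chance-constrained stochastic programming, sensitivity analysis, $r$-concave measures, quadratic growth, optimal power dispatch.

## 1. Introduction

A decision that must meet random requirements with a prescribed reliability is commonly modeled by the program

$$\min\{f(x): x\in\mathbb R^m,\ \mu(K(x))\ge p\},\qquad K(x):=\{z\in\mathbb R^s: x\in X(z)\}.\tag{1}$$

Here $X$ is a multifunction, $p\in(0,1)$, and $\mu$ is a probability distribution on $\mathbb R^s$. We call $K(x)$ the safe set of $x$. Since $\mu$ is rarely known exactly, one asks how far the solutions move when $\mu$ is replaced by a distribution $\nu$ at discrepancy $\delta$.

Römisch and Schultz (Ref. 1, Theorems 2.1 and 2.2) bound the change of the optimal value by $L\delta$. If the objective is *assumed* to grow quadratically in some seminorm, they bound the change of the solutions in that seminorm by $L\delta^{1/2}$. The closest later work is that of Henrion and Römisch (Refs. 2 and 3; see Ref. 4 for a survey). For linear-quadratic models with random right-hand side and $r$-concave $\mu$, they bound the Hausdorff distance of the solution sets by $L\delta^{1/2}$. They assume that the $r$th power of the distribution function is strongly convex, and verify this for special distributions, such as normal ones with independent components. Ref. 3 also contains a Lipschitz estimate, which requires more restrictive conditions on the program and a stronger kind of closeness of the distributions. Sufficient conditions for strict, rather than strong, concavity go back to Prékopa (Ref. 5).

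In Section 2, we go beyond these results in two respects. Both concern convex models with $r$-concave $\mu$, under the assumptions (A1)–(A5) listed there.

First, we *prove* quadratic growth, for every $X$ with closed convex graph (Theorem 2.1). In place of a curvature hypothesis, we need only a qualitative condition on the density. At interior points of the support, this condition characterizes the strong convexity assumed in Ref. 3 (Corollary 2.1).

Second, we improve the exponent. In the linear-quadratic case, with the optimal right-hand side interior to the support, $r$-concave perturbations move the solution set by at most $L\delta^{2/3}$, where $\delta$ is still the Kolmogorov distance. The Lipschitz estimate for the optimal value becomes a first-order expansion with remainder $L\delta^{4/3}$ (Theorem 2.2). This holds under a pointwise smoothness condition on the one-dimensional marginals of $\mu$, and without that condition for almost every cost vector. The exponent $2/3$ is optimal even for normal $\mu$. Section 3 applies the results to the power-dispatch model of Ref. 1.

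The growth theorem rests on the stability theorem for the Borell–Brascamp–Lieb inequality in the preprint of Figalli, van Hintum, and Tiba (Ref. 6). The exponent $2/3$ comes from an interpolation argument with one-sided curvature bounds, an idea used in univariate log-concave density estimation by Dümbgen and Rufibach (Ref. 7). Our handling of multipliers follows standard perturbation analysis (Ref. 8).

We now fix the notation. The optimal value and the solution set of (1), with $\nu$ in place of $\mu$, are $\varphi(\nu)$ and $\psi(\nu)$. We put

$$\alpha(\mu,\nu):=\sup_x|\mu(K(x))-\nu(K(x))|,$$

which is bounded by each of the discrepancies admitted in Ref. 1. Further, $Q_z:=\{y:y\le z\}$, $F_\nu(z):=\nu(Q_z)$, and $d_K(\mu,\nu):=\sup|F_\mu-F_\nu|$. The Hausdorff distance is $d_H$. The letters $c,C$ denote positive constants that may change from line to line.

For $r<0$, a measure is $r$-concave if

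$$\mu((1-t)B_0+tB_1)^r\le(1-t)\mu(B_0)^r+t\mu(B_1)^r,\qquad t\in(0,1),$$

whenever the three sets are Borel, where $0^r=\infty$. The limiting case $r=0$ is log-concavity. The class $\mathcal M_r$ of $r$-concave probability measures grows as $r$ decreases. By Borell's theorem (Ref. 9), a finite $r$-concave measure on $\mathbb R^s$, $r<0$, that is not carried by a hyperplane has a density $\varrho$ such that $\varrho^\gamma$ is convex, where $1/\gamma=1/r-s$. We take $\varrho=0$ outside the interior of the support.

We also use Hoffman's bound (Ref. 10). The distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual, and the constant depends only on the coefficient matrix.

## 2. Sensitivity Analysis

Let $\mu$ have a density $\varrho$. We say that an open set $U$ *anchors* $\mu$ if there is no $b\ne0$ for which the distributional derivative $\partial_b\varrho$ vanishes on $U$. Equivalently, there are $\chi_1,\dots,\chi_s\in C_c^\infty(U)$ such that the vectors $\int\varrho\,\nabla\chi_j$ form a basis of $\mathbb R^s$. Our assumptions are as follows.

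- **(A1)** $\mu$ has a density and belongs to $\mathcal M_{r_0}$ for some $r_0\in(-\infty,0]$. Without loss of generality, $r_0<0$.
- **(A2)** $f:\mathbb R^m\to\mathbb R$ is convex, $X$ has a closed convex graph, and $\psi(\mu)$ is nonempty and bounded.
- **(A3)** There is $\bar x$ with $\mu(K(\bar x))>p$.
- **(A4)** The chance constraint is binding: there is $\hat x$ with $K(\hat x)\ne\emptyset$ and $f(\hat x)<\varphi(\mu)$.
- **(A5)** For some $x_0\in\psi(\mu)$, the interior of $K(x_0)$ anchors $\mu$.

Remark 2.1 below shows that (A5) can often be checked without knowing $x_0$.

**Theorem 2.1.** Assume (A1)–(A5). Then there are $c,L,\delta_0>0$ such that

$$f(x)\ge\varphi(\mu)+c\,\mu(K(x)\triangle K(x_0))^2\qquad\text{whenever }\mu(K(x))\ge p.$$

Moreover, for every probability measure $\nu$ with $\delta:=\alpha(\mu,\nu)\le\delta_0$, we have $\psi(\nu)\neq\emptyset$, $|\varphi(\nu)-\varphi(\mu)|\le L\delta$, and

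$$\mu(K(x)\triangle K(x_0))\le L\delta^{1/2}\qquad\text{for all }x\in\psi(\nu).$$

The proof uses a strengthened form of $r$-concavity.

**Proposition 2.1.** Assume (A1). Let $r<r_0$ and $a\in(0,1)$, and let $U$ anchor $\mu$. Then there is $c>0$ such that

$$\frac{\mu(K_0)^r+\mu(K_1)^r}2-\mu\Big(\frac{K_0+K_1}2\Big)^r\ge c\,\mu(K_0\triangle K_1)^2\tag{2}$$

for all closed convex sets $K_0,K_1$ of measure at least $a$ with $K_0\supseteq U$.

**Proof.** Let $1/\gamma=1/r_0-s$, so that $\gamma\in(-1/s,0)$ and $V:=\varrho^\gamma$ is convex. We use the following case of Theorem 1.6 in Ref. 6. Let $u_0,u_1,u\ge0$ be integrable, with $\int u_0=\int u_1=1$ and

$$u\big(\tfrac12(y_0+y_1)\big)^\gamma\le\tfrac12\big(u_0(y_0)^\gamma+u_1(y_1)^\gamma\big)\qquad\text{for all }y_0,y_1.\tag{3}$$

Then $\|u_0-u_1(\cdot+b)\|_1\le C_{s,\gamma}(\int u-1)^{1/2}$ for some $b\in\mathbb R^s$.

*Step 1.* We claim that, uniformly over convex $K$, the function $h=\varrho1_K$ satisfies

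$$\|h(\cdot+b)-h\|_1\le C|b|,\qquad\|h(\tau\,\cdot)-h\|_1\le C|\tau-1|,\quad \tau\in[1/2,2].\tag{4}$$

The sublevel sets of $V$ are convex and have finite volume. The large ones have interior points, so all are bounded. Let $V\le M$ on a ball $B$. If $t=V(y)<1$, then $V\le(M+1)t$ on $(1-t)y+tB$, so this ball has measure at least $ct^{1/r_0}$. Hence $\inf V>0$, and convexity gives $V(y)\ge c(1+|y|)$.

Thus the convex set $E=\{h>t\}$ lies in the ball of radius $R=Ct^\gamma$ about the origin, and it is empty for $t>C$. Since $E$ meets lines and rays in intervals,

$$\operatorname{vol}(E\triangle(E-b))\le CR^{s-1}|b|,\qquad\operatorname{vol}(E\triangle\tau^{-1}E)\le CR^s|\tau-1|.$$

Integration over $t$ gives (4), because $\gamma s>-1$.

*Step 2.* Write $\omega^2$ for the left-hand side of (2), which is nonnegative. We may assume that $\omega$ is below any fixed threshold, since otherwise (2) holds with a small $c$. Put

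$$K_t=(1-t)K_0+tK_1,\qquad\varrho_t=\varrho1_{K_t},\qquad\sigma_t=\mu(K_t)^{r_0}\in[1,a^{r_0}].$$

The function $D(t)=(1-t)\sigma_0+t\sigma_1-\sigma_t$ is concave and nonnegative on $[0,1]$, so $D(t)\le2D(1/2)$. On $[1,a^{r_0}]$, the function $\xi\mapsto\xi^{r/r_0}$ is strongly convex and has derivative at least $1$. Therefore $\omega^2\ge c(\sigma_0-\sigma_1)^2+D(1/2)$. Consequently, for all $t\in[0,1]$,

$$D(t)\le2\omega^2,\qquad|\sigma_t-\sigma_0|+|\mu(K_t)-\mu(K_0)|\le C\omega.\tag{5}$$

*Step 3.* Let $t_*=\sigma_0/(\sigma_0+\sigma_1)$ and $\sigma=(1-t_*)\sigma_0+t_*\sigma_1$, so that $(1-t_*)\sigma_0=t_*\sigma_1=\sigma/2$. Define

$$u_i(y)=\sigma_i^{-1/\gamma}\varrho_i(\sigma_iy),\quad i=0,1,\qquad u(y)=\sigma^{-1/\gamma}\varrho_{t_*}(\sigma y).$$

Then $\int u_i=1$, and (3) follows from the convexity of $V$. By (5),

$$\int u=(\sigma/\sigma_{t_*})^{1/|r_0|}\le1+C\omega^2.$$

The quoted theorem and a change of variables yield a vector $b$ with

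$$\|\varrho_0-\tau^{-1/\gamma}\varrho_1(\tau(\cdot+b))\|_1\le C\omega,\qquad\tau=\sigma_1/\sigma_0.$$

Since $|\tau-1|\le C\omega$, (4) gives

$$\|\varrho_0-\varrho_1(\cdot+b)\|_1\le C\omega.\tag{6}$$

*Step 4.* It remains to show that $|b|\le C\omega$; then (4) and (6) give $\|\varrho_0-\varrho_1\|_1\le C\omega$, which is (2).

Choose $R$ with $\mu(\{|y|>R\})<a/4$. For small $\omega$, (6) gives $\int\min\{\varrho_0,\varrho_1(\cdot+b)\}\ge a/2$, which forces $|b|\le2R$. Also, $K_1$ contains a point $y_1$ with $|y_1|\le R$.

By the convexity of $V$ and the definition of $K_t$,

$$\varrho_t(y+tb)\ge\min\{\varrho_0(y),\varrho_1(y+b)\}.$$

Together with (6) and the bound on the masses in (5), this shows that

$$\|\varrho_t(\cdot+tb)-\varrho_0\|_1\le C\omega.\tag{7}$$

Take $\chi_j$ as in the definition of anchoring, and put $v_j=\int\varrho\nabla\chi_j$. Let $E\subset U$ be a compact neighborhood of the supports of the $\chi_j$. For all small $t>0$, independently of $K_0$ and $K_1$, we have

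$$\operatorname{supp}\chi_j+tb\subseteq E\subseteq(1-t)U+ty_1\subseteq K_t.$$

Hence

$$\int\chi_j\,[\varrho_t(\cdot+tb)-\varrho_0]=\int\varrho\,[\chi_j(\cdot-tb)-\chi_j]=-t\langle v_j,b\rangle+O(t^2|b|^2).$$

Now $\max_j|\langle v_j,b\rangle|\ge c|b|$ and $|b|\le2R$. Fix $t$ so small that the remainder is at most $ct|b|/2$. Then (7) gives $|b|\le C\omega$. □

**Proof of Theorem 2.1.** Fix $r<r_0$, and put $g(x)=\mu(K(x))^r$. Since the graph of $X$ is convex, so is $g$. Since it is closed, $x\mapsto\nu(K(x))$ is upper semicontinuous for every $\nu$, and $g$ is lower semicontinuous. By (A3), there is a multiplier $\lambda\ge0$ with

$$\ell(x):=f(x)-\varphi(\mu)+\lambda(g(x)-p^r)\ge0\qquad\text{on }\operatorname{dom}g.$$

Let $\hat y\in K(\hat x)$. The safe set of $x_0+t(\hat x-x_0)$ contains $(1-t)K(x_0)+t\hat y$, which has positive measure for small $t>0$. We may therefore assume that $\mu(K(\hat x))>0$ in (A4). Then $\ell(\hat x)\ge0$ forces $\lambda>0$. Hence $g=p^r$ and $\ell=0$ on $\psi(\mu)$.

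From $\ell((x+x_0)/2)\ge0$ and the convexity of $f$, we get

$$\ell(x)\ge\lambda\big[g(x)+g(x_0)-2g((x+x_0)/2)\big].\tag{8}$$

Since $K((x+x_0)/2)\supseteq(K(x)+K(x_0))/2$, Proposition 2.1 gives

$$\ell(x)\ge c\,\mu(K(x)\triangle K(x_0))^2\qquad\text{whenever }\mu(K(x))\ge p/2.$$

This contains the first assertion.

For a suitable $t=C\delta$, the point $x_0+t(\bar x-x_0)$ satisfies $g\le(p+\delta)^r$, so it is feasible for $\nu$. Thus $\varphi(\nu)\le\varphi(\mu)+C\delta$. Conversely, every point feasible for $\nu$ satisfies $g\le(p-\delta)^r$. The closed convex function $\max\{f-\varphi(\mu),g-p^r\}$ has the nonempty bounded sublevel set $\psi(\mu)$, so all its sublevel sets are compact. Hence $\psi(\nu)$ is nonempty and lies in a fixed compact set. For $x\in\psi(\nu)$,

$$0\le\ell(x)\le\varphi(\nu)-\varphi(\mu)+C\delta\le C\delta.\tag{9}$$

The remaining assertions follow. □

The next lemma serves to verify (A5).

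**Lemma 2.1.** Assume (A1). If an open set $U$ contains an extreme point of $\operatorname{cl}\{\varrho>t\}$ for some $t\ge0$, then $U$ anchors $\mu$.

**Proof.** Let $y$ be such a point, and suppose that $\partial_b\varrho=0$ on $U$ with $b\neq0$. For small $\tau>0$, we have $\varrho(\cdot\pm\tau b)=\varrho$ almost everywhere near $y$. The set $\{\varrho>t\}$ is open, so it meets every neighborhood of $y$ in positive volume. The same is then true at $y\pm\tau b$. Both points thus lie in $\operatorname{cl}\{\varrho>t\}$, and $y$ is not extreme. □

**Remark 2.1.** Under (A1) and (A2), condition (A5) holds in each of the following cases.

(a) $\mu$ is a nondegenerate normal or $t$ distribution. The level sets are ellipsoids, so every nonempty open set anchors $\mu$.

(b) The safe sets are orthants $Q_z$, and the support of $\mu$ has a componentwise least element. This element is an extreme point of the support, and it is interior to every $Q_z$ of positive measure.

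(c) The support is $\mathbb R^s$ and $p>p^*$, where $p^*<1$ depends only on $\mu$. Take an extreme point $y$ of a nonempty compact set $\operatorname{cl}\{\varrho>t\}$. Let $p^*$ be the largest measure of a half-space with $y$ on its boundary. Every convex set of larger measure contains $y$ in its interior.

For distribution functions, anchoring is also necessary for strong convexity.

**Corollary 2.1.** Assume (A1). Let $r<r_0$, and let $z_0$ be interior to the support of $\mu$. The following are equivalent:

(a) the interior of $Q_{z_0}$ anchors $\mu$;

(b) $F_\mu^r$ is strongly convex on a neighborhood of $z_0$;

(c) some neighborhood of $z_0$ contains no nontrivial segment on which $F_\mu$ is constant.

**Proof.** Assume (a). The $\chi_j$ have compact supports, so $U=\operatorname{int}Q_{z_0-\epsilon(1,\dots,1)}$ anchors $\mu$ for small $\epsilon>0$. For $z,z'$ near $z_0$, we have $Q_z\supseteq U$ and $(Q_z+Q_{z'})/2=Q_{(z+z')/2}$. Moreover, $\mu(Q_z\triangle Q_{z'})\ge c|z-z'|$, because $\varrho\ge c$ near $z_0$. Now (2) and continuity give (b). Clearly, (b) implies (c).

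If (a) fails, then $\partial_b\varrho=0$ on $\operatorname{int}Q_{z_0}$ for some $b\ne0$. For $z\in\operatorname{int}Q_{z_0}$ and small $|t|$, it follows that

$$F_\mu(z+tb)=\int_{Q_z}\varrho(y+tb)\,dy=F_\mu(z).$$

Thus (c) fails. □

We turn to the linear-quadratic model

$$f(x)=\tfrac12\langle Hx,x\rangle+\langle q,x\rangle,\qquad X(z)=\{x\in X_0:Ax\ge z\},\tag{10}$$

where $H$ is symmetric positive semidefinite and $X_0$ is a convex polyhedron. Here $K(x)=Q_{Ax}$ on $X_0$ and $\alpha\le d_K$. Put $z_0=Ax_0$, and let $m_i$ be the $i$th marginal density of $\mu$. For $\beta\in[0,1]$, consider the condition

$$m_i(z_{0i}+t)=m_i(z_{0i})+a_it+O(|t|^{1+\beta})\quad\text{as }t\to0,\text{ for some }a_i\in\mathbb R.\tag{11}$$

It holds with $\beta=1$ if $m_i'$ is Lipschitz near $z_{0i}$. Let $\Lambda$ be the set of Lagrange multipliers of the constraint $p-F_\mu(Ax)\le0$.

**Theorem 2.2.** In the model (10), assume (A1)–(A5), and let $z_0$ be interior to the support of $\mu$. Fix $r\in(-\infty,0]$. Then there are $L,\delta_0>0$ such that the following hold whenever $\delta:=d_K(\mu,\nu)\le\delta_0$.

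(i) For every probability measure $\nu$, $d_H(\psi(\nu),\psi(\mu))\le L\delta^{1/2}$.

(ii) Let (11) hold for all $i$ with some $\beta\in(0,1]$, and put $\theta=(1+\beta)/(2+\beta)$. Then, for every $\nu\in\mathcal M_r$,

$$d_H(\psi(\nu),\psi(\mu))\le L\delta^\theta,$$

$$\Big|\varphi(\nu)-\varphi(\mu)-\max_{\lambda\in\Lambda}\lambda\,(p-F_\nu(z_0))\Big|\le L\delta^{2\theta}.$$

(iii) If $q$ lies outside a Lebesgue null set determined by the other data, the estimates in (ii) hold with $\theta=2/3$, without assuming (11).

Given Corollary 2.1, part (i) is the estimate of Henrion and Römisch (Ref. 3). We include its proof because parts (ii) and (iii) build on it. These parts also need the following lemma.

**Lemma 2.2.** Let $r<0$, let $\mu\in\mathcal M_r$ have a density, and let $z_0$ be interior to its support. Let $\nu\in\mathcal M_r$, with $\delta=d_K(\mu,\nu)$ sufficiently small.

(a) On a neighborhood of $z_0$ independent of $\nu$, $F_\nu$ is differentiable and $\nabla F_\mu$ is Lipschitz. Condition (11) holds with $\beta=0$.

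(b) If (11) holds for an index $i$ and some $\beta\in[0,1]$, then, for each fixed $M$,

$$|\partial_iF_\nu(z)-\partial_iF_\mu(z)|\le C\delta^{(1+\beta)/(2+\beta)}\qquad\text{whenever }|z-z_0|\le M\delta^{1/2}.$$

**Proof.** Translate so that $z_0=0$, and choose $\rho>0$ with $\varrho\ge c$ on $[-5\rho,5\rho]^s$. Fix $i$ and $z\in(-\rho,\rho)^s$. All constants will be independent of $z$ and $\nu$.

The intervals $(-\infty,z_j]$ and $(z_j,\infty)$, $j\ne i$, partition $\mathbb R^{s-1}$ into $2^{s-1}$ orthants $S$. Let $S_0$ be the lower one. Since $S$ is convex, the measure

$$\nu_S(B):=\nu(\{y:y_i\in B,\ (y_j)_{j\ne i}\in S\})$$

on $\mathbb R$ is $r$-concave. For every interval $J=(t,t']$, inclusion–exclusion gives

$$|\nu_S(J)-\mu_S(J)|\le2^s\delta.\tag{12}$$

For small $\delta$, each interval of length $\rho$ in $[-5\rho,5\rho]$ therefore has $\nu_S$-measure at least $c$. By Borell's theorem, $\nu_S$ has a density $h=h_S^\nu$ with $h^\kappa$ convex, where $\kappa=r/(1-r)\in(-1,0)$.

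Each of the intervals $[-5\rho,-4\rho]$ and $[4\rho,5\rho]$ contains a point where $h^\kappa\le C$. Hence $0\le h^\kappa\le C$ on $[-4\rho,4\rho]$, and $h^\kappa$ is $C$-Lipschitz on $[-3\rho,3\rho]$. For $|t|\le2\rho$, it follows that

$$1\ge\int_0^\rho(h(t)^\kappa+Cu)^{1/\kappa}\,du.$$

Since $1/\kappa<-1$, this gives $h(t)^\kappa\ge c$.

On $[-2\rho,2\rho]$, then, $h$ is the composition of a Lipschitz convex function with a decreasing function having bounded first and second derivatives. So $h$ is bounded and Lipschitz there, and Taylor's formula gives

$$\Delta_u^2h(t):=h(t+u)+h(t-u)-2h(t)\le Cu^2.\tag{13}$$

All of this applies to $\nu=\mu$ as well.

We have $\partial_iF_\nu(z)=h^\nu_{S_0}(z_i)$. A convex function that is finite near a point and has all partial derivatives there is differentiable there. Applying this to $F_\nu^r$ shows that $F_\nu$ is differentiable. The distributional Hessian of $F_\mu^r$ is positive semidefinite with bounded diagonal, and hence bounded. So $\nabla F_\mu$ is Lipschitz. Finally, $m_i=\sum_Sh_S^\mu$ is Lipschitz near $0$. This proves (a).

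For (b), assume $\delta>0$ and put $\epsilon=\delta^{1/(2+\beta)}\ge\delta^{1/2}$. If $t\pm u$ lie within $(M+2)\epsilon$ of $0$, then (11) and (13) give

$$\Delta_u^2h^\mu_{S_0}(t)=\Delta_u^2m_i(t)-\sum_{S\ne S_0}\Delta_u^2h_S^\mu(t)\ge-C\epsilon^{1+\beta}.$$

Thus $e=h^\nu_{S_0}-h^\mu_{S_0}$ satisfies $\Delta_u^2e(t)\le C\epsilon^{1+\beta}$. Taking $t=z_i$ and $t=z_i+u$, we obtain, for $u\in[0,\epsilon]$,

$$\tfrac12[e(z_i+u)+e(z_i-u)]-C\epsilon^{1+\beta}\le e(z_i)\le2e(z_i+u)-e(z_i+2u)+C\epsilon^{1+\beta}.$$

Averaging over $u$ and using (12) gives $|e(z_i)|\le C(\delta/\epsilon+\epsilon^{1+\beta})$, as required. □

**Proof of Theorem 2.2.** Decreasing $r$ if necessary, assume $r<r_0$. Put $G=F_\mu^r$ and $G_\nu=F_\nu^r$. By Corollary 2.1, $G$ is strongly convex near $z_0$.

(i) By (8), $\ell(x)\ge c|Ax-z_0|^2$ when $x\in X_0$ and $Ax$ is near $z_0$. Since $\ell$ is convex and vanishes at $x_0$, this extends to $\ell(x)\ge c\min\{1,|Ax-z_0|^2\}$. The midpoint argument behind (8) also gives $\ell(x)\ge\frac14\langle H(x-x_0),x-x_0\rangle$. Hence $Ax$, $Hx$, and $\langle q,x\rangle$ are constant on $\psi(\mu)$. By (9),

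$$|Ax-z_0|+|H(x-x_0)|\le C\delta^{1/2}\qquad\text{for }x\in\psi(\nu).\tag{14}$$

Let

$$\Gamma(x)=\{x'\in X_0:Ax'=Ax,\ Hx'=Hx,\ \langle q,x'\rangle=\langle q,x\rangle\}.$$

Then $\Gamma(x_0)=\psi(\mu)$, and $x\in\Gamma(x)\subseteq\psi(\nu)$ for $x\in\psi(\nu)$. Since $|f(x)-f(x_0)|\le C\delta$ and $x$ stays bounded, $|\langle q,x-x_0\rangle|\le C(\delta+|H(x-x_0)|)$. Hoffman's bound, applied to $\Gamma(x)$ and to $\Gamma(x_0)$, yields

$$d_H(\psi(\nu),\psi(\mu))\le C\sup_{x\in\psi(\nu)}\big(|Ax-z_0|+|H(x-x_0)|+\delta\big).\tag{15}$$

With (14), this proves (i).

(ii) Let $\nu\in\mathcal M_r$ and $x\in\psi(\nu)$, and put $z=Ax$, $w=z-z_0$. Let $P$ be the face of $X_0$ containing $x$ in its relative interior. There are finitely many faces, and $\psi(\mu)$ is compact. By (i), $P$ therefore meets $\psi(\mu)$ when $\delta$ is small. We may choose $x_0\in P\cap\psi(\mu)$, since this changes neither $z_0$ nor $Hx_0$. The normal cones then satisfy $N_{X_0}(x)\subseteq N_{X_0}(x_0)$.

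The point $\bar x$ is a Slater point for $\nu$ too. So there is $\lambda_\nu\ge0$ with

$$f(x')+\lambda_\nu(G_\nu(Ax')-p^r)\ge\varphi(\nu)\qquad\text{for }x'\in X_0\text{ with }F_\nu(Ax')>0.\tag{16}$$

Inserting $\bar x$ and $\hat x$ shows that $c\le\lambda_\nu\le C$. Hence $G_\nu(z)=p^r=G(z_0)$, and

$$d:=G(z)-G(z_0)=G(z)-G_\nu(z)=O(\delta).$$

Stationarity gives

$$n:=-(Hx+q+\lambda_\nu A^T\nabla G_\nu(z))\in N_{X_0}(x),$$

and $n$ is orthogonal to all directions in $P$.

Put $u=Hx_0+q$ and $v=A^T\nabla G(z_0)$. By (14) and Lemma 2.2 with $\beta=0$,

$$|u+\lambda_\nu v+n|\le C\delta^{1/2}.\tag{17}$$

The multipliers of the constraint $G(Ax)\le p^r$ form the nonempty compact set

$$\Lambda'=\{\lambda\ge0:-(u+\lambda v)\in N_{X_0}(x_0)\},$$

and $\Lambda=|r|p^{r-1}\Lambda'$. Apply Hoffman's bound to the system

$$u+\lambda v+n'=0,\qquad\lambda\ge0,\qquad n'\in N_{X_0}(x_0).$$

Only finitely many cones occur, so the constant is uniform. By (17), we obtain $\lambda\in\Lambda'$ with $|\lambda-\lambda_\nu|\le C\delta^{1/2}$. In particular, $\langle u+\lambda v,x-x_0\rangle\ge0$.

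By (14) and Lemma 2.2(b),

$$|\langle\nabla G_\nu(y)-\nabla G(y),w\rangle|\le\eta:=C(\delta^\theta|w|+\delta^{3/2})\qquad\text{for }y\in[z_0,z].\tag{18}$$

The term $\delta^{3/2}$ is included for use in (iii). Condition (11) enters the proof only through (18).

Convexity gives $\langle\nabla G(z_0),w\rangle\le d$, and strong convexity gives $\langle\nabla G(z),w\rangle\ge d+c|w|^2$. With $\xi=x-x_0$, it follows that

$$\begin{aligned}0=-\langle n,\xi\rangle&=\langle H\xi,\xi\rangle+\langle u,\xi\rangle+\lambda_\nu\langle\nabla G_\nu(z),w\rangle\\&\ge\langle H\xi,\xi\rangle-\lambda d+\lambda_\nu(d+c|w|^2-\eta).\end{aligned}$$

Since $|(\lambda_\nu-\lambda)d|\le C\delta^{3/2}$, we conclude that

$$\langle H\xi,\xi\rangle+|w|^2\le C(\delta^\theta|w|+\delta^{3/2}).$$

As $2\theta<3/2$, this gives $|w|+|H\xi|\le C\delta^\theta$. Now (15) proves the first estimate.

For the second, put $E=G_\nu-G$. By (18), $-d=E(z)=E(z_0)+O(\delta^{2\theta})$. For each $\lambda'\in\Lambda'$, the inequality $\ell(x)\ge0$ with multiplier $\lambda'$ gives

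$$\varphi(\nu)-\varphi(\mu)\ge-\lambda'd\ge\lambda'E(z_0)-C\delta^{2\theta}.$$

Inserting $x_0$ in (16) gives

$$\varphi(\nu)-\varphi(\mu)\le\lambda_\nu E(z_0)\le\lambda E(z_0)+C\delta^{3/2}.$$

Finally, $E(z_0)=|r|p^{r-1}(p-F_\nu(z_0))+O(\delta^2)$. This proves (ii).

(iii) It suffices to establish (18) with $\theta=2/3$, after excluding a null set of vectors $q$ for each face $P$.

Let $T$ be the direction space of $P$, $k=\dim T$, and $\Pi$ the orthogonal projection onto $T$. Put $Y=A(\operatorname{aff}P)$. By (17), the distance from $\Pi u$ to $\mathbb R\,\Pi v$ is at most $C\delta^{1/2}$. For fixed $q$, this distance depends only on $P$. So it vanishes for every face that occurs when $\delta$ is small. That is,

$$\Pi q=\Pi\big(tA^T\nabla G(Ax_0)-Hx_0\big)\qquad\text{for some }t\in\mathbb R.\tag{19}$$

If $\dim Y=0$, then $w=0$ and (18) is trivial.

Suppose that $\dim Y=1$ and $\Pi v\ne0$. Then

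$$|w|\le C|\langle\nabla G(z_0),w\rangle|\le C(|d|+|w|^2)\le C\delta,$$

and (18) follows from Lemma 2.2 with $\beta=0$.

Suppose that $\dim Y=1$ and $\Pi v=0$. Then $z_0$ is the unique minimizer of $G$ on $Y$, so it does not depend on $q$. By (19), $\Pi q$ lies in $-\Pi H\{x'\in\operatorname{aff}P:Ax'=z_0\}$, an affine set of dimension at most $k-1$. We exclude these $q$.

Finally, let $\dim Y\ge2$. If the $i$th coordinate is constant on $Y$, then $w_i=0$, and this coordinate does not contribute to (18). Let it be nonconstant. Since $m_i^\kappa$ is convex, it has a second-order Taylor expansion almost everywhere in the interior of its domain. So (11) holds with $\beta=1$ unless $z_{0i}$ lies in a null set $Z_i\subset\mathbb R$.

Let $\Omega$ be the open set of interior points of the support near which $G$ is strongly convex. By Lemma 2.2, $\nabla G$ is locally Lipschitz on $\Omega$. We claim that

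$$B=\{x'\in\operatorname{aff}P:Ax'\in\Omega,\ G(Ax')=p^r,\ (Ax')_i\in Z_i\}$$

has $(k-1)$-dimensional Hausdorff measure zero.

Consider first a point of $B$ where $G(A\,\cdot)$ and $(A\,\cdot)_i$ have linearly independent gradients on $\operatorname{aff}P$. Near it, the two functions are part of a $C^1$ chart, in which $B$ is contained in $\{p^r\}\times Z_i\times\mathbb R^{k-2}$.

At any other point $x'\in B$, the vector $Ax'$ is the unique minimizer on $Y$ of $G(y)-\tau y_i$ for some $\tau\in\mathbb R$. It is then the unique maximizer or the unique minimizer of $y_i$ on $\{y\in Y:G(y)\le p^r\}$. These points $x'$ therefore lie in at most two affine sets of dimension $k-\dim Y\le k-2$. This proves the claim.

The right-hand side of (19) is locally Lipschitz in $(x_0,t)$, so it maps $B\times\mathbb R$ onto a null subset of $T$. We exclude all $q$ for which $\Pi q$ lies in this subset. For the remaining $q$, we have $z_{0i}\notin Z_i$ for every coordinate that is nonconstant on $Y$. Lemma 2.2(b) with $\beta=1$ then gives (18). □

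**Remark 2.2.** Ref. 6 enters Theorem 2.2 only through the strong convexity of $G$ near $z_0$. If that is assumed, as in Ref. 3, the proof is independent of Ref. 6.

The following examples show that the exponents for the solutions are optimal. In all of them, $m=s=2$, $X_0=\mathbb R^2$, and $A=I$. The density of $\mu$ is $h(y_1)h(y_2)$, where $h$ is proportional to $e^{-W}$ with $W$ convex. We write $\Phi$ for the distribution function of $h$.

**Example 2.1.** The exponent $\theta$ is optimal for every $\beta\in(0,1]$. Let $W(t)=|t|^{1+\beta}$ and $f(x)=\langle q,x\rangle$. If $\beta=1$, so that $\mu$ is normal, take any $p$ and any $q$ with positive entries. If $\beta<1$, take $p=1/4$ and $q=(1,1)$; then $x_0=0$. The level sets of the density are strictly convex, so (A5) holds by Lemma 2.1. All other assumptions of Theorem 2.2(ii) are clear, and $\psi(\mu)=\{x_0\}$.

In the first factor, replace $W$ by its chord on $[x_{01}-\epsilon,x_{01}+\epsilon]$ and renormalize. This gives $h_\epsilon$, $\Phi_\epsilon$, and a log-concave measure $\nu_\epsilon$. The chord exceeds $W$ by at most $\epsilon^{1+\beta}$, with equality at $x_{01}$. Therefore

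$$d_K(\mu,\nu_\epsilon)\le\sup|\Phi_\epsilon-\Phi|\le C\epsilon^{2+\beta},\qquad h_\epsilon(x_{01})\le h(x_{01})-c\epsilon^{1+\beta}.$$

Each $x\in\psi(\nu_\epsilon)$ satisfies

$$q_2\,h_\epsilon(x_1)/\Phi_\epsilon(x_1)=q_1\,h(x_2)/\Phi(x_2),$$

and $x_0$ satisfies the same equation for $\epsilon=0$. Thus the two sides differ at $x_0$ by at least $c\epsilon^{1+\beta}$. Both are Lipschitz near $x_0$, uniformly in $\epsilon$. Hence

$$|x-x_0|\ge c\epsilon^{1+\beta}\ge c\,d_K(\mu,\nu_\epsilon)^\theta.$$

The case $\beta=1$ shows that $2/3$ is optimal on an open set of cost vectors. The case $\beta<1$ shows that the exceptional set in (iii) can be nonempty.

**Example 2.2.** Let $f(x)=x_1+x_2$ and $p=\Phi(0)^2$, and suppose that $\psi(\mu)=\{0\}$. For small $t>0$, put

$$\tau=(p-\Phi(t)\Phi(-t))/(1-p)>0.$$

Let $\nu$ be $(1-\tau)\mu$ plus an atom of mass $\tau$ at $(t,-t)$. This point is feasible for $\nu$ and has cost $0$. A feasible $x$ that does not dominate it has $F_\mu(x)>p$, and hence positive cost. So $\psi(\nu)=\{(t,-t)\}$, while $d_K(\mu,\nu)\le\tau$.

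For $W(t)=t^2$, we have $\tau=O(t^2)$. Thus the exponent $1/2$ in Theorems 2.1 and 2.2(i) is optimal for arbitrary $\nu$.

Now let $W\in C^2$ satisfy $W(t)=-t$ for $t\le0$ and $W''(t)=e^{-1/t}$ for $t>0$. Then $\Phi(t)\le\Phi(0)e^t$, with equality exactly for $t\le0$, so $\psi(\mu)=\{0\}$. Here $\tau=O(e^{-1/t})$, and no Hölder estimate holds. Only (A5) is violated.

**Example 2.3.** Assumption (A4) is needed for the exponent $2/3$. Let $\mu$ be standard normal, $p=1/4$, and $f(x)=(x_1+x_2)^2$. Then $\psi(\mu)=\{0\}$. Shift the mean to $(-t,-t)$, so that $\delta=O(t)$. All points $(\xi,-\xi)$ with $|\xi|\le c\sqrt t$ become optimal.

## 3. Application to Power Dispatch

In the dispatch model of Ref. 1, the vector $x$ collects the hourly outputs of the thermal stations, the generation and pumping levels of the storage plants, and the amounts traded under a contract. The cost is convex quadratic, but strictly convex only in the thermal outputs. The operating constraints define a bounded polyhedron $X_0$. The net supply $Ax$ must cover the random demand in all periods simultaneously with probability $p$. The model thus has the form (10), and its optimal schedules need not be unique.

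**Corollary 3.1.** Suppose that some schedule covers the demand with probability greater than $p$, and that no minimizer of the cost over $X_0$ alone satisfies the chance constraint. Let the demand distribution $\mu$ be either

(a) a nondegenerate normal or $t$ distribution, with arbitrary correlations, or

(b) an $r_0$-concave distribution, $r_0\in(-\infty,0]$, with full support and marginal densities having locally Lipschitz derivatives, where $p>p^*$ as in Remark 2.1(c).

Then, for each fixed $r\in(-\infty,0]$, there is $L$ such that, whenever $d_K(\mu,\nu)$ is small,

$$d_H(\psi(\nu),\psi(\mu))\le\begin{cases}L\,d_K(\mu,\nu)^{1/2}&\text{for arbitrary }\nu,\\ L\,d_K(\mu,\nu)^{2/3}&\text{for }\nu\in\mathcal M_r.\end{cases}$$

**Proof.** In both cases, $\mu$ satisfies (A1) and has full support, and (11) holds with $\beta=1$. The compactness of $X_0$ and the two hypotheses on the schedules give (A2)–(A4). Remark 2.1 gives (A5). Now apply Theorem 2.2. □

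Ref. 1 obtains the exponent $1/2$ for the thermal outputs. Corollary 3.1 covers the entire set of optimal schedules and needs no growth or strong convexity hypothesis.

It also shows the benefit of preserving the shape of the demand distribution. Let $\mu\in\mathcal M_r$, and let an approximation $\nu$ be known to within Kolmogorov distance $\delta$ of $\mu$. Optimizing with $\nu$ itself gives an error of order at most $\delta^{1/2}$. Optimizing with any $r$-concave distribution within distance $\delta$ of $\nu$ gives an error of order at most $\delta^{2/3}$.
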